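\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BC}{\mathbb{C}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\SP}{\mathscr{P}}
\newcommand{\SD}{\mathscr{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Approximating Conditional Expectations in Scalar\\
Gaussian Channels by a Geometric Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y=X+N$, where $N$ is standard normal and independent of $X$. A theorem of Alghamdi and Calmon states that, for compactly supported inputs satisfying a symmetry and a monotonicity condition, polynomials in $Y$ of degree at most $n$ approximate $\BE[X\mid Y]$ in $2$-norm with error $O(n^{-k/2})$ for every $k$. We prove this theorem using only Cauchy's formula and a finite geometric series. The proof needs no bounds on higher derivatives, no weighted approximation theory, no orthogonal expansion, and no change of measure. It applies to every bounded input, and it gives an explicit polynomial with error $O(e^{-c\sqrt n})$. We also give short proofs of the two companion theorems of Alghamdi and Calmon, which identify the inputs for which $\BE[X\mid Y]$ is a polynomial and bound the derivatives of $y\mapsto\BE[X\mid Y=y]$.
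\end{abstract}

\section{Introduction}

We revisit polynomial estimation of the input of the channel
\begin{equation}
    Y=X+N,
\end{equation}
in which the noise $N\sim\calN(0,1)$ is independent of $X$. Write $f(y):=\BE[X\mid Y=y]$, and let $E_n[X\mid Y]$ be the polynomial in $Y$ of degree at most $n$ that is closest to $f(Y)$ in mean square. Alghamdi and Calmon~\cite{AC} studied three questions about $f$:
\begin{enumerate}[label=\textbf{(Q\arabic*)}]
    \item Which inputs make $f$ a polynomial? \label{q:poly}
    \item How fast does $E_n[X\mid Y]$ converge to $f(Y)$? \label{q:rate}
    \item How large can the derivatives of $f$ be? \label{q:der}
\end{enumerate}

Their main theorem~\cite[Theorem~3]{AC} answers~\ref{q:rate}. If $X\sim p$, with $p$ in the class $\SD$ of compactly supported laws recalled in Section~\ref{sec:assumptions}, then there are constants $D(p,k)$ such that
\begin{equation}\label{eq:AC}
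    \left\|E_n[X\mid Y]-\BE[X\mid Y]\right\|_2\le \frac{D(p,k)}{n^{k/2}}
    \qquad\text{for all integers } k\ge0,\ n\ge\max(k-1,1).
\end{equation}
The argument in~\cite{AC} finds a combinatorial formula for the derivatives of $f$, bounds their norms, argues that the density of $Y$ is a Freud weight, and estimates its Mhaskar--Rakhmanov--Saff numbers. It then invokes a Jackson-type theorem for Freud weights~\cite[Corollary~3.6]{Lubinsky}.

Our proof, given in Section~\ref{sec:bernstein}, uses none of these steps. When $X$ is bounded, $f$ is bounded and holomorphic on a horizontal strip, so Cauchy's formula expresses $f(y)$ through the kernels $1/(z-y)$, with $z$ on a line below the real axis. We expand each kernel in a geometric series about the point $2i\sqrt n$, far \emph{above} the axis, and keep $n$ terms. For $|X|\le M$ this produces a polynomial $q$ of degree at most $n$ with
\begin{equation}\label{eq:intro}
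    |f(y)-q(y)|\le 2M^2\,|y|\,e^{y^2/8}\left(1+\frac1{2M}\right)^{-\sqrt n}
    \qquad\text{for all } y\in\BR
\end{equation}
(Theorem~\ref{thm:main}). Setting $y=Y$ and taking $2$-norms proves~\eqref{eq:AC}.

Questions~\ref{q:poly} and~\ref{q:der} play no part in this argument, but we treat them too. Theorem~\ref{thm:poly} obtains the answer of~\cite{AC} to~\ref{q:poly} from the inequality $(y-x)^2\le 2y^2+2x^2$, in place of a Fourier-transformed differential equation and Marcinkiewicz's theorem. Theorem~\ref{thm:der} recovers their answer to~\ref{q:der} with a smaller bound.

The closest later work on~\ref{q:rate} that we know of is by Gatmiry, Kelner, and Lee~\cite[Section~2.2]{GKL}. They approximate $f$ by polynomials of polylogarithmic degree for any input supported in a ball, in any dimension, so it is already known that no shape condition is needed. They bound iterates of the Ornstein--Uhlenbeck generator applied to $f$, pass to a Hermite expansion, and transfer the estimate from the Gaussian measure to the law of $Y$, which requires control of the error in a higher $L^p$ norm. Our argument avoids all three steps, but we give it only in the scalar case. Related approximation results are obtained by Chen, Kontonis, and Shah~\cite{CKS} through Jackson's theorem, and by Koehler and Wu~\cite{KW} through growth estimates for entire functions.

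Several ingredients of our proof have earlier sources. Analyticity of $f$ for bounded inputs is noted in~\cite{AC}, and the cosine estimate behind Lemma~\ref{lem:strip} is used by Ghosh, Ignatiadis, Koehler, and Lee~\cite[proof of Theorem~12]{GIKL}. Approximating a holomorphic function by approximating its Cauchy kernels goes back to Runge~\cite{Runge}. The link between analyticity in a strip and the rate $e^{-c\sqrt n}$ is classical for Hermite series~\cite{Hille}, and Chen and Wu~\cite[Section~1]{CW} mention this rate for a related ratio of Gaussian mixtures. Our contribution is the observation that expanding about one distant point reduces the whole of~\eqref{eq:AC} to the remainder of a geometric series.

For~\ref{q:poly}, a growth bound on $f$ is known to exclude degrees above one. This is pointed out for finite-variance inputs in~\cite[Remark~2]{Moments}, and a bound valid for integrable inputs is proved in~\cite[Proposition~2]{PW}. Datta and Polson~\cite{DP} use the theorems of Marcinkiewicz and Cram\'er instead. We integrate Tweedie's formula, as is done for linear $f$ in~\cite[Appendix~B]{BDLP}; the standard quadratic bound on the log-density of $Y$ then handles all degrees at once. For~\ref{q:der}, we use the observation of Dytso, Poor, and Shamai~\cite{DPS} that the derivatives of $f$ are conditional cumulants. No result from any of these papers is assumed below.

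\subsection{Notation}

We write $\SP_n$ for the real polynomials of degree at most $n$, $p_Y$ for the density of $Y$, and $\|Z\|_s:=\BE[|Z|^s]^{1/s}\in[0,\infty]$. Set
\begin{equation}
    L(z):=\BE\left[e^{zX-X^2/2}\right],\qquad z\in\BC.
\end{equation}
The integrand is entire in $z$ and has modulus at most $e^{(\re z)^2/2}$. Hence $L$ is entire and may be differentiated under the expectation. For real $y$, convolution and Bayes' rule give
\begin{equation}\label{eq:bayes}
    p_Y(y)=\frac{e^{-y^2/2}}{\sqrt{2\pi}}\,L(y),
    \qquad
    \BE[h(X)\mid Y=y]=\frac{\BE\big[h(X)e^{yX-X^2/2}\big]}{L(y)}.
\end{equation}
We always use this version of the conditional expectation. Taking $h(x)=x$ gives Tweedie's formula~\cite{Robbins} in the form
\begin{equation}\label{eq:tweedie}
    f=L'/L.
\end{equation}

\subsection{Assumptions}\label{sec:assumptions}

Throughout, $X$ is integrable and independent of $N\sim\calN(0,1)$. Theorems~\ref{thm:poly} and~\ref{thm:der} need nothing more. In Theorem~\ref{thm:main}, $X$ is also bounded. This covers the class $\SD$ of~\cite{AC}, whose members are the even densities and mass functions $p$ that have compact support and do not increase on $[0,\infty)\cap\operatorname{supp}(p)$.

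\section{Inputs with a Polynomial Conditional Expectation}

We begin with~\ref{q:poly}. If $f$ is a polynomial then so is $\log p_Y$, and $\log p_Y$ grows at most quadratically.

\begin{theorem}[{\cite[Theorem~1]{AC}}]\label{thm:poly}
For integrable $X$, the conditional expectation $\BE[X\mid Y]$ is a polynomial in $Y$ if and only if $X$ is Gaussian or constant. The polynomial has degree one in the first case and is constant in the second.
\end{theorem}

\begin{proof}
Let $Q(y):=-\log\BE[e^{-(y-X)^2/2}]=y^2/2-\log L(y)$. Then $p_Y=e^{-Q}/\sqrt{2\pi}$ and $Q'(y)=y-f(y)$. Since $0\le (y-X)^2/2\le y^2+X^2$,
\begin{equation}\label{eq:quadratic}
    0\le Q(y)\le y^2-\log\BE\big[e^{-X^2}\big].
\end{equation}
Suppose that $f(Y)$ is almost surely equal to a polynomial in $Y$. As $f$ is continuous and $p_Y>0$, the function $f$ is a polynomial. Hence so is $Q$, and $\deg Q\le2$ by~\eqref{eq:quadratic}. Thus the density $p_Y$ is Gaussian, say $Y\sim\calN(\mu,1+v)$. Dividing by the characteristic function of $N$ gives $\BE[e^{itX}]=e^{i\mu t-vt^2/2}$. This is bounded in $t$, so $v\ge0$ and $X\sim\calN(\mu,v)$, where $v=0$ means that $X=\mu$.

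Conversely, if $X\sim\calN(\mu,v)$ with $v\ge0$, then $f(y)=y-Q'(y)=(vy+\mu)/(1+v)$.
\end{proof}

\section{Derivatives of the Conditional Expectation}

We turn to~\ref{q:der}. For $r\ge2$, let $\Pi_r$ be the set of tuples $\blambda=(\lambda_2,\dots,\lambda_r)$ of non-negative integers with $\sum_j j\lambda_j=r$. With $m=\sum_j\lambda_j$, the constants of~\cite{AC} are
\begin{equation}\label{eq:constants}
    e_{\blambda}:=\frac{(-1)^{m-1}(m-1)!\,r!}{\prod_{j=2}^r\lambda_j!\,(j!)^{\lambda_j}},
    \qquad
    C_r:=\sum_{\blambda\in\Pi_r}|e_{\blambda}|.
\end{equation}

\begin{theorem}\label{thm:der}
For integrable $X$ and all integers $r\ge2$ and $s\ge1$,
\begin{equation}\label{eq:der}
    \big\|f^{(r-1)}(Y)\big\|_2
    \le 2^rC_r\min\left(\|N\|_{2r}^r,\ \|X\|_{2r}^r\right)
    \le 2^rC_r\min\left((2rs)!^{1/(4s)},\ \|X\|_{2rs}^r\right).
\end{equation}
\end{theorem}

The choice $s=\lfloor(\sqrt{8r+9}-3)/2\rfloor$ gives~\cite[Theorem~2]{AC}. The proof rests on the classical formula for cumulants in terms of central moments, applied to the law of $X$ given $Y=y$.

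\begin{prop}[{\cite[Proposition~1]{AC}; see also~\cite{DPS}}]\label{prop:cumulant}
Let $g_j(y):=\BE[(X-f(y))^j\mid Y=y]$. For every $r\ge2$,
\begin{equation}\label{eq:cumulant}
    f^{(r-1)}=\sum_{\blambda\in\Pi_r}e_{\blambda}\prod_{j=2}^r g_j^{\lambda_j}.
\end{equation}
\end{prop}
\begin{proof}
This is a comparison of Taylor coefficients, carried out in Appendix~\ref{app:cumulant}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:der}]
Put $V:=X-\BE[X\mid Y]=\BE[N\mid Y]-N$. Conditional expectation contracts norms, so $\|V\|_{2r}\le2\min(\|N\|_{2r},\|X\|_{2r})$. For $2\le j\le r$, Jensen's inequality gives $|g_j(Y)|\le\BE[|V|^r\mid Y]^{j/r}$. Each product in~\eqref{eq:cumulant}, evaluated at $Y$, therefore has modulus at most $\BE[|V|^r\mid Y]$, and
\begin{equation}
    \big\|f^{(r-1)}(Y)\big\|_2\le C_r\big\|\BE[|V|^r\mid Y]\big\|_2\le C_r\|V\|_{2r}^r.
\end{equation}
This proves the first inequality in~\eqref{eq:der}. The second follows from monotonicity of norms and $\BE[N^{2rs}]=(2rs-1)!!\le\sqrt{(2rs)!}$.
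\end{proof}

\section{Bernstein Approximation by a Geometric Series}\label{sec:bernstein}

We now prove the main theorem. From the preceding pages we use only that $L$ is entire, that it may be differentiated under the expectation, and that $f=L'/L$.

\begin{theorem}\label{thm:main}
Suppose that $|X|\le M$ almost surely, where $M>0$, and let $c:=\log\left(1+\frac1{2M}\right)$. For every $n\ge1$ there is a $q\in\SP_n$ such that
\begin{equation}\label{eq:pointwise}
    |f(y)-q(y)|\le 2M^2\,|y|\,e^{y^2/8}\,e^{-c\sqrt n}\qquad\text{for all } y\in\BR.
\end{equation}
Consequently, there is a finite constant $A_M$, depending only on $M$, such that for all integers $n\ge1$ and $k\ge0$,
\begin{equation}\label{eq:main}
    \left\|E_n[X\mid Y]-\BE[X\mid Y]\right\|_2\le A_M\,e^{-c\sqrt n}\le\frac{A_M\,k!\,c^{-k}}{n^{k/2}}.
\end{equation}
In particular, \eqref{eq:AC} holds for every $p\in\SD$.
\end{theorem}

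To apply Cauchy's formula, we first extend $f$ to a strip.

\begin{lemma}\label{lem:strip}
If $|X|\le M$, then $L$ has no zero in the closed strip $|\im z|\le1/M$, and $f=L'/L$ satisfies $|f|\le2M$ there.
\end{lemma}
\begin{proof}
Let $z=x+it$ with $|t|\le1/M$. Then $\cos(tX)\ge\cos1>1/2$, so
\begin{equation}
    \re L(z)=\BE\left[e^{xX-X^2/2}\cos(tX)\right]\ge \frac{L(x)}2>0,
    \qquad\text{while}\qquad
    |L'(z)|\le M L(x).
\end{equation}
Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Gamma$ be the line $\im z=-1/M$, oriented from left to right. For real $y$,
\begin{equation}\label{eq:cauchy}
    f(y)=f(0)+\frac y\pi\,\im\int_\Gamma\frac{f(z)}{z(z-y)}\,dz.
\end{equation}
Indeed, for $y\ne0$ the integrand is $O(|z|^{-2})$ at infinity in the strip of Lemma~\ref{lem:strip}, and its residues there sum to $(f(y)-f(0))/y$. Since $f(\bar z)=\overline{f(z)}$, its integral around the boundary of the strip is $2i\im\int_\Gamma$. The residue theorem gives~\eqref{eq:cauchy}, which is trivial for $y=0$.

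Put $R:=2\sqrt n$ and expand the kernel about $iR$, using the finite geometric series
\begin{equation}\label{eq:geometric}
    \frac1{z-y}=\sum_{j=0}^{n-1}\frac{(y-iR)^j}{(z-iR)^{j+1}}+\left(\frac{y-iR}{z-iR}\right)^{n}\frac1{z-y}.
\end{equation}
Replacing $1/(z-y)$ in~\eqref{eq:cauchy} by the sum over $j$ defines
\begin{equation}
    q(y):=f(0)+\frac y\pi\,\im\sum_{j=0}^{n-1}(y-iR)^j\int_\Gamma\frac{f(z)}{z(z-iR)^{j+1}}\,dz.
\end{equation}
These integrals converge absolutely and do not depend on $y$, so $q\in\SP_n$. On $\Gamma$ we have $|z-iR|\ge R+1/M$, and therefore
\begin{equation}\label{eq:ratio}
    \left|\frac{y-iR}{z-iR}\right|^n
    \le\left(1+\frac{y^2}{4n}\right)^{n/2}\left(1+\frac1{2M\sqrt n}\right)^{-n}
    \le e^{y^2/8}\,e^{-c\sqrt n}.
\end{equation}
The last step uses Bernoulli's inequality $(1+a/\sqrt n)^{\sqrt n}\ge1+a$ with $a=1/(2M)$. Hence
\begin{equation}
    |f(y)-q(y)|\le\frac{|y|}\pi\,e^{y^2/8}\,e^{-c\sqrt n}\int_\Gamma\frac{2M\,|dz|}{|z|\,|z-y|}.
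\end{equation}
Both $|z|^{-2}$ and $|z-y|^{-2}$ integrate to $\pi M$ over $\Gamma$, so by Cauchy--Schwarz the last integral is at most $2\pi M^2$. This proves~\eqref{eq:pointwise}.

Finally, $|Y|\le M+|N|$, and the constant $A_M:=2M^2\big\|(M+|N|)\,e^{(M+|N|)^2/8}\big\|_2$ is finite. Thus $\|f(Y)-q(Y)\|_2\le A_Me^{-c\sqrt n}$, and $E_n[X\mid Y]$ is by definition at least as close to $f(Y)$ as $q(Y)$ is. The second inequality in~\eqref{eq:main} is $e^{c\sqrt n}\ge(c\sqrt n)^k/k!$.
\end{proof}

\begin{remark}
Identity~\eqref{eq:geometric} is exact, so it does not matter that the infinite series can diverge when $|y|$ is large. For a general height $R$, the remainder gains the factor $(1+1/(MR))^{-n}$ and loses at most $e^{ny^2/(2R^2)}$. We take $R$ of order $\sqrt n$ so that the Gaussian tail of $Y$ absorbs this loss uniformly in $n$.
\end{remark}

\begin{remark}
Avoiding Freud weights also closes a gap in the original argument. It uses the assertion~\cite[Theorem~4]{AC} that $p_Y$ is a Freud weight for every input in $\SD$, which requires $(-\log p_Y)'(y)>0$ for $y>0$. The uniform mass function on $\{-2,2\}$ belongs to $\SD$, but it gives $(-\log p_Y)'(y)=y-2\tanh(2y)$, which is negative for small $y>0$. Theorem~\ref{thm:main} shows that~\eqref{eq:AC} nevertheless holds on all of $\SD$.
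\end{remark}

\begin{appendices}

\section{Proof of Proposition~\ref{prop:cumulant}}\label{app:cumulant}

Fix $y\in\BR$. By~\eqref{eq:bayes}, differentiation under the expectation, and $g_1=0$,
\begin{equation}
    e^{-tf(y)}\,\frac{L(y+t)}{L(y)}=\BE\left[e^{t(X-f(y))}\;\middle|\;Y=y\right]=1+\sum_{j\ge2}g_j(y)\frac{t^j}{j!}.
\end{equation}
Take logarithms for $t$ near $0$ and use $(\log L)'=f$ to get
\begin{equation}
    \sum_{r\ge2}f^{(r-1)}(y)\frac{t^r}{r!}
    =\sum_{m\ge1}\frac{(-1)^{m-1}}m\Bigg(\sum_{j\ge2}g_j(y)\frac{t^j}{j!}\Bigg)^{m}.
\end{equation}
By the multinomial theorem, the coefficient of $t^r$ in the $m$-th power is the sum of
\begin{equation}
    m!\prod_{j=2}^r\frac{g_j(y)^{\lambda_j}}{\lambda_j!\,(j!)^{\lambda_j}}
\end{equation}
over those $\blambda\in\Pi_r$ with $\sum_j\lambda_j=m$. Equating the coefficients of $t^r$ and recalling~\eqref{eq:constants} gives~\eqref{eq:cumulant}.\qed

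\end{appendices}

\begin{thebibliography}{99}

\bibitem{AC}
W.~Alghamdi and F.~P. Calmon, ``Polynomial approximations of conditional expectations in scalar Gaussian channels,'' arXiv:2102.05970, 2021.

\bibitem{Lubinsky}
D.~S. Lubinsky, ``A survey of weighted polynomial approximation with exponential weights,'' \emph{Surveys in Approximation Theory}, vol.~3, pp.~1--105, 2007.

\bibitem{GKL}
K.~Gatmiry, J.~Kelner, and H.~Lee, ``Learning mixtures of Gaussians using diffusion models,'' arXiv:2404.18869, 2024.

\bibitem{CKS}
S.~Chen, V.~Kontonis, and K.~Shah, ``Learning general Gaussian mixtures with efficient score matching,'' arXiv:2404.18893, 2024.

\bibitem{KW}
F.~Koehler and B.~Wu, ``Constructive approximation under Carleman's condition, with applications to smoothed analysis,'' arXiv:2512.04371, 2025.

\bibitem{GIKL}
S.~Ghosh, N.~Ignatiadis, F.~Koehler, and A.~Lee, ``Stein's unbiased risk estimate and Hyv\"arinen's score matching,'' arXiv:2502.20123, 2025.

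\bibitem{Runge}
C.~Runge, ``Zur Theorie der eindeutigen analytischen Functionen,'' \emph{Acta Mathematica}, vol.~6, pp.~229--244, 1885.

\bibitem{Hille}
E.~Hille, ``Contributions to the theory of Hermitian series. II. The representation problem,'' \emph{Transactions of the American Mathematical Society}, vol.~47, pp.~80--94, 1940.

\bibitem{CW}
J.~Chen and Y.~Wu, ``Sharp regret--Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation,'' arXiv:2605.02070, 2026.

\bibitem{Moments}
W.~Alghamdi and F.~P. Calmon, ``Measuring information from moments,'' arXiv:2109.00649, 2021.

\bibitem{PW}
Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' arXiv:1504.04419, 2015.

\bibitem{DP}
J.~Datta and N.~G. Polson, ``Polynomial log-marginals and Tweedie's formula: When is Bayes possible?'' arXiv:2509.05823, 2025.

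\bibitem{BDLP}
L.~P. Barnes, A.~Dytso, J.~Liu, and H.~V. Poor, ``$L^1$ estimation: On the optimality of linear estimators,'' arXiv:2309.09129, 2023.

\bibitem{DPS}
A.~Dytso, H.~V. Poor, and S.~Shamai (Shitz), ``A general derivative identity for the conditional mean estimator in Gaussian noise and some applications,'' arXiv:2104.01883, 2021.

\bibitem{Robbins}
H.~Robbins, ``An empirical Bayes approach to statistics,'' in \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, vol.~1, 1956, pp.~157--163.

\end{thebibliography}

\end{document}
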